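# Sharp regularity thresholds for two non-convex minimax theorems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two minimax theorems of Ricceri replace quasi-concavity by connectedness of the sets of global maxima, but require joint continuity or joint upper semicontinuity. We consider instead separately continuous Sobolev functions $f(x,\lambda)$ on $[-1,1]^n\times[0,1]$, with $\nabla_xf\in L^p$, $\partial_\lambda f\in L^q$ and $1\le p,q<\infty$. The first theorem holds in this class if and only if $n/p+1/q\le1$. For $n\ge2$, the second holds if and only if $1/p+1/q\le1$. When $1/p+1/q>1$, every continuous function is a uniform limit of functions of the class having a unique global minimum in $x$ and a unique global maximum in $\lambda$.

&nbsp;

Sion's minimax theorem ([9]) asks for semicontinuity in one variable at a time. Separate assumptions also suffice in [5] and [6] (see also [8]), where quasi-convexity is removed and quasi-concavity is kept. In [7], Ricceri removed quasi-concavity as well, for a parameter in a real interval. Both of his theorems, however, assume joint regularity of the function.

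Here we determine, in the scale of Sobolev spaces, how far that assumption can be relaxed. The answers for the two theorems are different.

Throughout, $X=[-1,1]^n$ and $I=[0,1]$. For $f:X\times I\to\mathbf R$, we study the equality
$$\sup_I\inf_Xf=\inf_X\sup_If\tag{1}$$
under the following conditions:

$(a_1)$ for each $\lambda\in I$, the global minima of $f(\cdot,\lambda)$ form a connected set;

$(a_2)$ there is a dense set $D\subseteq I$ such that $\{x\in X:f(x,\lambda)<r\}$ is connected for all $\lambda\in D$ and $r\in\mathbf R$;

$(b)$ for each $x\in X$, the set $\Phi(x)$ of the global maxima of $f(x,\cdot)$ is connected.

In this setting, Ricceri's results read as follows.

THEOREM A ([7], Theorems 1 and 2). - *Equality $(1)$ holds if $f$ is continuous and satisfies $(a_1)$ and $(b)$. It also holds if $f$ is upper semicontinuous, is continuous in $x$, and satisfies $(a_2)$ and $(b)$.*

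Let $\mathcal S$ be the class of all functions $f:X\times I\to\mathbf R$ which belong to $W^{1,1}$ and are separately continuous, that is, $f(\cdot,\lambda)$ and $f(x,\cdot)$ are continuous for every $\lambda$ and every $x$. For $p,q\in[1,+\infty[$, put
$$\mathcal S^{p,q}=\{f\in\mathcal S:\nabla_xf\in L^p(X\times I),\ \partial_\lambda f\in L^q(X\times I)\}.$$

We prove the following results.

THEOREM 1. - *Let $n\ge1$ and $p,q\in[1,+\infty[$. Equality $(1)$ holds for every $f\in\mathcal S^{p,q}$ satisfying $(a_1)$ and $(b)$ if and only if*
$$\frac np+\frac1q\le1.$$
*Otherwise, there is an upper semicontinuous counterexample, with a single point of discontinuity, such that each $f(\cdot,\lambda)$ has a unique global minimum and each $f(x,\cdot)$ has a unique global maximum.*

THEOREM 2. - *Let $n\ge2$ and $p,q\in[1,+\infty[$. Equality $(1)$ holds for every $f\in\mathcal S^{p,q}$ satisfying $(a_2)$ and $(b)$ if and only if*
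$$\frac1p+\frac1q\le1.$$
*Otherwise, there is a lower semicontinuous counterexample, with $D=I$, such that each $f(\cdot,\lambda)$ has a unique global minimum.*

Beyond the second threshold, even uniqueness of the extrema puts no restriction on the shape of $f$.

THEOREM 3. - *Let $n\ge1$ and $p,q\in[1,+\infty[$. Let $\mathcal U$ be the set of all $f\in\mathcal S^{p,q}$ such that each $f(\cdot,\lambda)$ has a unique global minimum and each $f(x,\cdot)$ has a unique global maximum. Then, every continuous function on $X\times I$ is a uniform limit of members of $\mathcal U$ if and only if $1/p+1/q>1$.*

When all the derivatives are treated alike, the thresholds can be located more finely.

THEOREM 4. - *Let $\Psi:[0,+\infty[\to[0,+\infty[$ be non-decreasing, and let $\mathcal S^\Psi$ be the set of all $f\in\mathcal S$ with $\int_{X\times I}\Psi(|\nabla f|)<+\infty$.*

*(i) Assume that $\Psi(t)/t^\beta$ is non-decreasing for some $\beta>n$. Then, $(1)$ holds for every $f\in\mathcal S^\Psi$ satisfying $(a_1)$ and $(b)$ if and only if $\int_1^{\infty}\Psi(t)t^{-n-2}dt=+\infty$.*

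*(ii) Assume that $n\ge2$ and that $\Psi(t)/t$ is non-decreasing. Then, $(1)$ holds for every $f\in\mathcal S^\Psi$ satisfying $(a_2)$ and $(b)$ if and only if $\int_1^{\infty}\Psi(t)t^{-3}dt=+\infty$.*

REMARK 1. - For $p=q$, the two thresholds are $W^{1,n+1}$ and $W^{1,2}$. In Theorem 4 (ii), the function $t^2/\log(e+t)$ is enough, while $t^2/\log^2(e+t)$ is not. If $n/p+1/q<1$, the anisotropic Sobolev embedding makes $f$ continuous, and Theorem A applies. So, the positive part of Theorem 1 is new only in the critical case. That of Theorem 2 reaches far below the embedding exponent, and its threshold does not depend on $n$ (see Remarks 3 and 4).

REMARK 2. - For $n=1$, conditions $(a_2)$ and $(b)$ imply $(1)$ for every separately continuous $f$. Indeed, for $u\le x\le v$, the inequality $f(x,\lambda)\le\max\{f(u,\lambda),f(v,\lambda)\}$ holds for $\lambda\in D$, and hence for all $\lambda$. It follows that $f$ is upper semicontinuous, and Theorem A applies.

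The positive statements all come from a lower bound on the derivatives of an arbitrary counterexample (Proposition 3). Three known ideas enter its proof. Splitting $I$ according to the side on which $\Phi(x)$ lies is the idea behind the alternative principle of [5]. The category argument in Proposition 1 is the classical one for the connectedness of graphs of Baire class one functions ([4]; see [1], Chapter II). The estimate which follows it is in the spirit of Lebesgue's oscillation lemma. Divergence conditions like those of Theorem 4 are known to govern the continuity of monotone Sobolev functions ([3]).

We use the standard slicing properties of Sobolev functions and the following form of Morrey's inequality, for which we refer to [2].

PROPOSITION A. - *Let $\beta>m$, or $\beta=m=1$. There is $C_0>0$ such that, for every closed cube $Q\subset\mathbf R^m$ of side $w$ and every continuous $u\in W^{1,1}(Q)$, one has*
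$$\operatorname{osc}_Qu\le C_0w\Big(w^{-m}\int_Q|\nabla u|^\beta\Big)^{1/\beta}.$$

Spaces of continuous functions carry the supremum norm. For a measurable function $h$, we write
$$T_\beta(h,s)=\int_{\{|h|>s\}}|h|^\beta .$$

PROPOSITION 1. - *Let $J$ be a compact interval, let $Q\subset\mathbf R^m$ be a closed cube, and let $g=g(t,z)\in W^{1,1}(J\times Q)$ be separately continuous. Let $\beta>m$, or $\beta=m=1$. If the set*
$$\Gamma=\{(t,g(t,\cdot)):t\in J\}$$
*is disconnected in $\mathbf R\times C(Q)$, then*
$$\liminf_{a,b\to+\infty}\Big(b^mT_1(\partial_tg,a)+ab^{m-\beta}T_\beta(\nabla_zg,b)\Big)>0.\tag{2}$$

PROOF. Let $O_1,O_2$ be open sets whose traces partition $\Gamma$ into two non-empty parts, and put
$$E_i=\{t\in J:(t,g(t,\cdot))\in O_i\}.$$
By separability, $O_i$ is a countable union of closed balls. The preimage of a closed ball under $t\mapsto(t,g(t,\cdot))$ is closed, since $g$ is continuous in $t$. So, $E_1$ and $E_2$ are $F_\sigma$ sets.

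Their common boundary $P$ in $J$ is non-empty. By Baire's theorem, there is a relatively open interval $J'\subseteq J$ such that $J'\cap P$ is non-empty and contained in one of them, say $E_1$. Pick $t_1\in J'\cap E_2$. Move from $t_1$ towards a point of $J'\cap P$, and let $t_0$ be the first point of $P$ which is met. Then $t_0\in E_1$, while the points strictly between $t_0$ and $t_1$ lie in $E_2$. We may suppose $t_0<t_1$. Since $O_1$ is open, there is $\delta>0$ such that
$$\max_Q|g(t,\cdot)-g(t_0,\cdot)|\ge\delta\qquad\text{for all }t\in\,]t_0,t_0+\delta].$$

Put $\tau=\delta/(4a)$ and $w=\delta/(8C_0b)$. Take $a,b$ so large that $\tau\le\delta$, that $w$ does not exceed the side of $Q$, and that $g(t_0,\cdot)$ oscillates by at most $\delta/4$ on each subcube of side $w$. For each $t\in\,]t_0,t_0+\tau]$, choose such a closed subcube $Q_t$ containing a point where $|g(t,\cdot)-g(t_0,\cdot)|\ge\delta$.

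Suppose first that $\operatorname{osc}_{Q_t}g(t,\cdot)\le\delta/4$ for some such $t$. Then $|g(t,\cdot)-g(t_0,\cdot)|\ge\delta/2$ on the whole of $Q_t$. For almost every $z\in Q_t$, the continuous function $g(\cdot,z)$ is absolutely continuous, so the integral of $|\partial_tg(\cdot,z)|$ over $[t_0,t]$ is at least $\delta/2$. The set where $|\partial_tg|\le a$ contributes at most $a\tau=\delta/4$. Hence
$$T_1(\partial_tg,a)\ge\frac\delta4w^m.$$

In the opposite case, Proposition A gives
$$\int_{Q_t}|\nabla_zg(t,z)|^\beta dz\ge(2b)^\beta w^m$$
for almost every $t\in\,]t_0,t_0+\tau]$. The set where $|\nabla_zg|\le b$ contributes at most $b^\beta w^m$. Hence
$$T_\beta(\nabla_zg,b)\ge\tau b^\beta w^m.$$

In both cases, the expression in $(2)$ is at least $\frac\delta4\big(\frac\delta{8C_0}\big)^m$. $\triangle$

For $f\in\mathcal S$, we shall be concerned with the two lower bounds
$$\liminf_{a,b\to+\infty}\Big(bT_1(\nabla_xf,a)+aT_1(\partial_\lambda f,b)\Big)>0\tag{3}$$
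and
$$\liminf_{a,b\to+\infty}\Big(ba^{n-\beta}T_\beta(\nabla_xf,a)+a^nT_1(\partial_\lambda f,b)\Big)>0\quad\text{for every }\beta>n.\tag{4}$$
We also put
$$\Delta(x,\lambda)=\max_{[\lambda,1]}f(x,\cdot)-\max_{[0,\lambda]}f(x,\cdot).$$
This function is continuous in $\lambda$. It is Borel in $x$, being a difference of lower semicontinuous functions. Moreover, $\Delta(x,0)\ge0\ge\Delta(x,1)$. Under $(b)$, we have $\Delta(x,\lambda)=0$ if and only if $\lambda\in\Phi(x)$. Below, openness in $X$ or in $I$ refers to the relative topology.

PROPOSITION 2. - *Let $f\in\mathcal S$ satisfy $(b)$, and assume that $(3)$ fails.*

*(i) Let $\lambda\in I$, and let $W\subseteq X$ be a connected open set on which $\Delta(\cdot,\lambda)$ does not vanish. Then, the sign of $\Delta(\cdot,\lambda)$ is almost everywhere constant in $W$.*

*(ii) Let $S\subseteq X\times I$ have open sections in both variables. Assume that $S^\lambda=\{x:(x,\lambda)\in S\}$ is non-empty for all $\lambda\in I$ and connected for all $\lambda$ in a dense set $D\subseteq I$. Then, there is $(x,\lambda)\in S$ with $\lambda\in\Phi(x)$.*

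PROOF. (i) Choose $a_k,b_k\to+\infty$ along which the expression in $(3)$ tends to $0$. For almost every chord $\ell$ of $X$ parallel to a given coordinate axis, the restriction of $f$ to $\ell\times I$ belongs to $W^{1,1}$. By Fubini's theorem and Fatou's lemma, for almost every such $\ell$, this restriction violates $(2)$ with $m=\beta=1$. The same is then true for every compact subsegment $\ell'$ of $\ell$. By Proposition 1, the set $\{f(x,\cdot):x\in\ell'\}$ is connected in $C(I)$.

Now, $\Delta(x,\lambda)$ depends continuously on $f(x,\cdot)\in C(I)$. So, its sign is constant on $\ell'$ whenever $\ell'\subset W$. It follows that, in the interior of any box contained in $W$, this sign has zero distributional gradient and is almost everywhere constant. Every point of $W$ has such a box as a neighbourhood in $X$. Since $W$ is connected, (i) follows.

(ii) Suppose that $\Delta$ does not vanish on $S$. Let $I_+$ and $I_-$ be the sets of all $\lambda$ such that, respectively,
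$$\operatorname{meas}\{x\in S^\lambda:\pm\Delta(x,\lambda)>0\}>0.$$
For fixed $x$, the conditions $x\in S^\lambda$ and $\pm\Delta(x,\lambda)>0$ define an open set of values of $\lambda$. By Fatou's lemma, the two measures are therefore lower semicontinuous in $\lambda$. So, $I_+$ and $I_-$ are open. They cover $I$, with $0\in I_+$ and $1\in I_-$. Hence their intersection is non-empty and contains some $\lambda\in D$. This contradicts (i) for $W=S^\lambda$. $\triangle$

PROPOSITION 3. - *Let $f\in\mathcal S$ satisfy $(b)$, and assume that $(1)$ fails. If $f$ satisfies $(a_2)$, then $(3)$ holds. If $f$ satisfies $(a_1)$, then $(3)$ or $(4)$ holds.*

PROOF. Assume that $(3)$ fails. Fix $r$ with
$$\sup_I\inf_Xf<r<\inf_X\sup_If,$$
and put $S=\{f<r\}$. Its sections are open, each $S^\lambda$ is non-empty, and $\lambda\notin\Phi(x)$ for all $(x,\lambda)\in S$. Under $(a_2)$, this contradicts Proposition 2 (ii).

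Now assume $(a_1)$. For each $\lambda$, the global minima of $f(\cdot,\lambda)$ lie in a single component $W_\lambda$ of $S^\lambda$, and this component is open. By Proposition 2 (i), there is $\sigma(\lambda)\in\{-1,1\}$ such that $\sigma(\lambda)\Delta(\cdot,\lambda)>0$ almost everywhere in $W_\lambda$. We have $\sigma(0)=1$ and $\sigma(1)=-1$. We claim that $\sigma$ is locally constant when regarded as a function on
$$\Gamma=\{(\lambda,f(\cdot,\lambda)):\lambda\in I\}\subset\mathbf R\times C(X).$$

Fix $\lambda_0$ and choose $r'$ with $\min_Xf(\cdot,\lambda_0)<r'<r$. Let $W$ be the component of $\{f(\cdot,\lambda_0)<r'\}$ containing the global minima of $f(\cdot,\lambda_0)$. Suppose that $f(\cdot,\lambda)$ is close enough to $f(\cdot,\lambda_0)$ in $C(X)$. Then $W\subseteq S^\lambda$ and, since $X\setminus W$ is compact, the global minima of $f(\cdot,\lambda)$ lie in $W$. Thus $W\subseteq W_\lambda$. If $\lambda$ is also close enough to $\lambda_0$, Fatou's lemma shows that $\sigma(\lambda_0)\Delta(\cdot,\lambda)>0$ on a subset of $W$ of positive measure. So, $\sigma(\lambda)=\sigma(\lambda_0)$, as claimed.

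Therefore, $\Gamma$ is disconnected. Proposition 1, with $t=\lambda$, $z=x$ and the roles of $a,b$ exchanged, gives $(4)$. $\triangle$

We turn to the proofs of the theorems. The letter $C$ denotes constants which may change from line to line, and bounds on derivatives are meant almost everywhere.

*Proof of Theorem 1.* Let $f\in\mathcal S^{p,q}$. Take $a=s^{1/p}$ and $b=s^{1/q}$, with $s\to+\infty$. Then
$$T_1(\nabla_xf,a)\le a^{1-p}T_p(\nabla_xf,a)=o(a/s),$$
and likewise $T_1(\partial_\lambda f,b)=o(b/s)$. So, the expression in $(3)$ and the expression in $(4)$ with $\beta=p$ are, respectively,
$$o\big(s^{\frac1p+\frac1q-1}\big)\qquad\text{and}\qquad o\big(s^{\frac np+\frac1q-1}\big).\tag{5}$$
If $n/p+1/q\le1$, then $p>n$, and both $(3)$ and $(4)$ fail. Sufficiency follows from Proposition 3.

Now let $n/p+1/q>1$, that is, $(q-1)(p-n)<n$. Choose $\kappa>0$ such that
$$\kappa n>q-1,\qquad\kappa(p-n)<1.$$
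Write $\mu=\lambda^\kappa$, $e_1=(1,0,\dots,0)$ and $x_1^+=\max\{x_1,0\}$. Put
$$f_0(x,\lambda)=\sum_{i=2}^nx_i^2-|\lambda-x_1^+|,$$
so that $-1\le f_0\le n-1$. Define $f(x,0)=f_0(x,0)$ and, for $\lambda>0$,
$$f(x,\lambda)=\min\Big\{f_0(x,\lambda),\ (n+2)\frac{|x+\mu e_1|}{\mu}-2\Big\}.\tag{6}$$

Then $f\le f_0$, with equality outside $R=\{(x,\lambda):|x+\mu e_1|<\mu\}$. On $R$ we have $x_1<0$ and $0<|x|<2\mu$. So, for fixed $x$, the point $(x,\lambda)$ is outside $R$ for all small $\lambda$. It follows that $f$ is separately continuous, upper semicontinuous, and continuous away from $(0,0)$.

The point $(x,x_1^+)$ never belongs to $R$. Hence $x_1^+$ is the only global maximum of $f(x,\cdot)$, with value $\sum_{i\ge2}x_i^2$. The only global minimum of $f(\cdot,0)$ is $e_1$, with value $-1$. For $\lambda>0$, the only global minimum of $f(\cdot,\lambda)$ is $-\mu e_1$, with value $-2$. Therefore
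$$\sup_I\inf_Xf=-1<0=\inf_X\sup_If.$$

Finally, $f$ is bounded, is locally Lipschitzian for $\lambda>0$, and has bounded gradient outside $R$. On $R$, we have $|\nabla_xf|\le C/\mu$ and $|\partial_\lambda f|\le C/\lambda$. The section $R^\lambda$ has measure at most $C\mu^n$. Thus
$$\int_R|\nabla_xf|^p\le C\int_0^1\lambda^{\kappa(n-p)}d\lambda,\qquad\int_R|\partial_\lambda f|^q\le C\int_0^1\lambda^{\kappa n-q}d\lambda .$$
Both integrals are finite, and so $f\in\mathcal S^{p,q}$. $\triangle$

*Proof of Theorem 2.* If $1/p+1/q\le1$, then $(3)$ fails by $(5)$, and Proposition 3 gives $(1)$.

Now let $1/p+1/q>1$. Choose $\kappa>q-1$ with $\kappa(p-1)<1$, and write $\mu=\lambda^\kappa$. Suppose first that $n=2$. Parametrize $\partial X$ by $\mathbf R/\mathbf Z$ at constant speed. For $x\ne0$, let $\rho=\max\{|x_1|,|x_2|\}$, let $\theta$ be the parameter of $x/\rho$, and let $d\in[0,1/2]$ be the distance between $\theta$ and $\mu$ in $\mathbf R/\mathbf Z$. Define $f(0,\lambda)=0$ and, for $x\ne0$,
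$$f(x,\lambda)=-\rho h,\qquad h=\begin{cases}\min\{1-\mu+d,\ 4d/\mu\}&\text{if }\lambda>0,\\ 1+d&\text{if }\lambda=0.\end{cases}\tag{7}$$

We have $0\le h\le3/2$. The function $f$ is continuous in $x$ and locally Lipschitzian for $\lambda>0$. As $\lambda\to0$, the term $4d/\mu$ tends to $+\infty$ if $\theta\ne0$, and is eventually equal to $4$ if $\theta=0$. So, $f$ is continuous in $\lambda$ too. Since $f\ge-\rho(1-\mu+d)$, with equality at $\lambda=0$, it is lower semicontinuous.

The function $h$ vanishes exactly when $\mu>0$ and $d=0$. For each $x\ne0$, this happens for exactly one $\lambda$. Since $\Phi(0)=I$, condition $(b)$ holds, and $\max_If(x,\cdot)=0$ for all $x$.

For fixed $\lambda$, $h$ is a strictly increasing function of $d$. So, $f(\cdot,\lambda)$ has a unique global minimum, at $\rho=1$, $d=1/2$, with value $\mu-3/2$. Therefore
$$\sup_I\inf_Xf=-\frac12<0=\inf_X\sup_If.$$
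For $r>0$, the set $\{f(\cdot,\lambda)<r\}$ is $X$. For $r\le0$, each of its points is joined to $\partial X$ by a radial segment within the set, and its trace on $\partial X$ is empty, an arc, or all of $\partial X$. So, $(a_2)$ holds with $D=I$.

Put $R=\{d\le\mu\}$. Its section $R^\lambda$ has measure at most $C\mu$. Outside $R$, we have $h=1-\mu+d$, so $|\nabla_xf|\le C$ and $|\partial_\lambda f|\le C\mu/\lambda$. On $R$, we have $|\nabla_xf|\le C/\mu$ and $|\partial_\lambda f|\le C/\lambda$. Since $\mu^q\le\mu$, we get
$$\int|\nabla_xf|^p\le C+C\int_0^1\lambda^{\kappa(1-p)}d\lambda,\qquad\int|\partial_\lambda f|^q\le C\int_0^1\lambda^{\kappa-q}d\lambda .$$
So, $f\in\mathcal S^{p,q}$.

For $n>2$, add $x_3^2+\dots+x_n^2$ to $(7)$. Each sublevel set deforms, within itself, onto its section $x_3=\dots=x_n=0$, and so it is connected. The other properties are clearly preserved. $\triangle$

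*Proof of Theorem 3.* Let $1/p+1/q\le1$, and suppose that $f\in\mathcal U$ differs from $|x_1-\lambda|$ by at most $1/8$. Then $\max_If(x,\cdot)\ge3/8$ for all $x$, while $f<1/4$ on $S=\{|x_1-\lambda|<1/8\}$. Since $(3)$ fails by $(5)$, this contradicts Proposition 2 (ii).

For the converse, we first show how to make maxima unique. Let $Y$ and $Z$ be closed cubes, with $\dim Z=m$. Let $g$ be Lipschitzian on $Y\times Z$, put $G(y)=\max_Zg(y,\cdot)$, and fix $\eta>0$. Let $\alpha,\beta\in[1,+\infty[$ satisfy $1/\alpha+m/\beta>1$. We construct a separately continuous $\varphi\in W^{1,1}(Y\times Z)$ such that:

- $\nabla_y\varphi\in L^\alpha$ and $\nabla_z\varphi\in L^\beta$;
- $0\le\varphi\le2\eta$, and $\varphi=0$ outside $A=\{g>G-\eta\}$;
- each $(g+\varphi)(y,\cdot)$ has a unique global maximum $z$, and $(y,z)\in A$.

By compactness, we can cover $Y$ with open cubes $V_1,\dots,V_k$ of the ambient space, of side at most $1$, and choose balls $B(z_j,2r_j)\subset Z$ with
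$$(V_j\cap Y)\times B(z_j,2r_j)\subset A.$$
Fix distinct numbers $\eta_j\in\,]0,\eta[$, a unit vector $e\in\mathbf R^m$ and a number $L>\operatorname{osc}g+\eta$. Choose $\gamma>0$ with $\gamma m>\alpha-1$ and $\gamma(\beta-m)<1$. For $y\in V_j\cap Y$, put $d_j=\operatorname{dist}(y,\partial V_j)$, $w_j=r_jd_j^\gamma$ and
$$u_j(y,z)=G(y)+\eta_j-L\,\frac{|z-z_j-w_je|}{w_j}.$$
Let $\varphi_j=(u_j-g)^+$ for $y\in V_j$, and $\varphi_j=0$ otherwise. Set $\varphi=\max_j\varphi_j$.

The function $\varphi_j$ vanishes outside
$$R_j=\{(y,z):y\in V_j\cap Y,\ |z-z_j-w_je|<w_j\}\subset A,$$
and is at most $2\eta$. On $R_j$, we have $0<|z-z_j|<2w_j$. So, for fixed $z$, $\varphi_j(\cdot,z)$ vanishes near $\partial V_j$. Thus $\varphi_j$ is separately continuous. It is also locally Lipschitzian off $\partial V_j\times\{z_j\}$, a set missed by almost every line parallel to a coordinate axis.

On $R_j$, we have $|\nabla_y\varphi_j|\le Cd_j^{-1}$ and $|\nabla_z\varphi_j|\le Cd_j^{-\gamma}$. The section of $R_j$ over $y$ has measure at most $Cd_j^{\gamma m}$. Since $d_j^{\gamma m-\alpha}$ and $d_j^{\gamma(m-\beta)}$ are integrable on $V_j$, the required Sobolev regularity follows.

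Given $y$, take the index $j$ with $y\in V_j$ for which $\eta_j$ is largest. The only global maximum of $(g+\varphi)(y,\cdot)$ is then $z_j+w_je$. This completes the construction.

Now let $1/p+1/q>1$. It is enough to approximate a Lipschitzian function $f_0$. For $\varepsilon>0$ and $N$ large, adding $\varepsilon\cos(N(x_1-\lambda))$ raises every $\max_If_0(x,\cdot)$ and lowers every $\min_Xf_0(\cdot,\lambda)$ by at least $\varepsilon/2$. So, we may also assume that $\sup_I\inf_Xf_0<\inf_X\sup_If_0$. For all small $\eta$, the sets
$$A=\{(x,\lambda):f_0(x,\lambda)>\max_If_0(x,\cdot)-\eta\},$$
$$B=\{(x,\lambda):f_0(x,\lambda)<\min_Xf_0(\cdot,\lambda)+\eta\}$$
are then disjoint.

Apply the construction to $f_0$, with $(Y,Z,\alpha,\beta)=(X,I,p,q)$, to get $\varphi$. Apply it to $-f_0$, with $(Y,Z,\alpha,\beta)=(I,X,q,p)$, to get $\psi$. Put $f=f_0+\varphi-\psi$. We have $f\le f_0+\varphi$ with equality on $A$, and $f\ge f_0-\psi$ with equality on $B$. Hence $f\in\mathcal U$, and $|f-f_0|\le2\eta$. $\triangle$

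*Proof of Theorem 4.* In (i), by decreasing $\beta$, we may assume that $n<\beta<n+1$. Let $f\in\mathcal S^\Psi$ satisfy the relevant conditions and violate $(1)$. Put $h=|\nabla f|$ and take $a=b=s$ in Proposition 3. Since $T_1(h,s)\le s^{1-\beta}T_\beta(h,s)$, we find $c,s_0>0$ such that
$$T_\gamma(h,s)\ge cs^{\gamma-N}=c(N-\gamma)\int_s^\infty t^{\gamma-N-1}dt\qquad\text{for all }s\ge s_0.$$
Here $(\gamma,N)=(1,2)$ if $(3)$ holds, which is always so in case (ii). Otherwise, $(\gamma,N)=(\beta,n+1)$. The function $\Psi(t)/t^\gamma$ is non-decreasing. Integrating over its superlevel sets, we obtain
$$\int\Psi(h)\ge c(N-\gamma)\int_{s_0}^\infty\Psi(t)t^{-N-1}dt.$$
As $N\le n+1$, the integral in the statement converges. This proves sufficiency.

For necessity, take $\kappa=1$ in the examples $(6)$ and $(7)$. In both, for large $s$, the set $\{|\nabla f|>s\}$ is contained, up to a null set, in $R\cap\{\lambda<C/s\}$. Therefore
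$$\operatorname{meas}\{|\nabla f|>s\}\le Cs^{-N}\qquad\text{for all }s\ge1,$$
with $N=n+1$ for $(6)$ and $N=2$ for $(7)$. In particular, $f\in\mathcal S$. Since $\Psi$ is non-decreasing,
$$\int\Psi(|\nabla f|)\le C\Psi(1)+C\int_1^\infty\Psi(t)t^{-N-1}dt.$$
So, if the last integral converges, the counterexample belongs to $\mathcal S^\Psi$. $\triangle$

We conclude with three remarks.

REMARK 3. - The positive parts of Theorems 1 and 2 do cover functions excluded from Theorem A. Let $n\ge2$, $p,q>1$ and $n/p+1/q\ge1$. Put $\gamma=n/(q-1)$, so that $p\le n+\gamma=\gamma q$. On $\mathbf R^n\times\mathbf R$, let
$$\chi=\max\{|x|,|\lambda|^{1/\gamma}\},\qquad v_k=\min\{1,(-1-k^{-1}\log\chi)^+\}.$$
The function $v_k$ equals $1$ near the origin and vanishes for $\chi\ge e^{-k}$. Since $\{\chi\le t\}$ has measure $Ct^{n+\gamma}$, we have $\int|\nabla_xv_k|^p\le Ck^{1-p}$ and $\int|\partial_\lambda v_k|^q\le Ck^{1-q}$.

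Translate a sufficiently sparse subsequence so that the supports lie in the interior of $X\times[1/2,1]$, tend to $(0,1/2)$, and have pairwise disjoint projections on $X$ and on $I$. Let $v$ be the sum of these translates. Then $f=-\lambda+v/4$ belongs to $\mathcal S^{p,q}$, and $\Phi(x)=\{0\}$ for all $x$. Each $f(\cdot,\lambda)$ is a constant plus at most one radially non-increasing bump, so $(a_1)$ and $(a_2)$ hold. However, $f$ is not upper semicontinuous at $(0,1/2)$.

REMARK 4. - The positive part of Theorem 2 has an infinite-dimensional form. Replace $X$ by a non-empty convex subset of a locally convex space. Let $f$ be separately continuous and satisfy $(a_2)$ and $(b)$. Assume that, for every segment $\ell\subseteq X$, the restriction of $f$ to $\ell\times I$ belongs to $\mathcal S^{p,q}$, with $1/p+1/q\le1$. Then $(1)$ holds. Indeed, by Proposition 1 and $(5)$, $\Delta(\cdot,\lambda)$ has the intermediate value property on every segment. Connected open subsets of $X$ are polygonally connected. So, the proof of Proposition 2 (ii) applies to $S=\{f<r\}$, with "non-empty" in place of "of positive measure".

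REMARK 5. - Independently of the above, we answer the question in Remark 2 of [7]. There, $K$ is a compact convex set in a real inner product space, possibly containing $0$, the map $F:\bigcup_{\lambda\in\mathbf R}\lambda K\to K$ is continuous, $\alpha\in\mathbf R$ and $0<c<\|F(0)\|$. The hypotheses include
$$\langle x,F(x)\rangle=\alpha\ \Longrightarrow\ \|F(x)\|<c,$$
$$F(x)\ne0,\quad c^2\langle x,F(x)\rangle=\alpha\|F(x)\|^2\ \Longrightarrow\ \|F(x)\|\ge c.$$
The question is whether some $\lambda F$ must have a disconnected set of fixed points. The answer is yes, but only because these hypotheses are incompatible.

By Schauder's theorem, there is $y\in K$ such that $y=F(x)$, where $x=\alpha y/\max\{c^2,\|y\|^2\}$. Since $F(0)\ne0$, we have $y\ne0$. If $\|y\|\ge c$, the first implication fails at $x$. If $\|y\|<c$, the second one does. The same argument shows that no map satisfies the hypotheses of Theorem 3 or Theorem 4 of [7]. For the latter, take as $K$ a closed ball centred at $0$ and containing the range.

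&nbsp;
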